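# Learning Efficient Query Processing Strategies without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A query processor that needs one answer tries its rules and retrievals in some order, its *strategy*, and halts at the first success. Greiner's PAO theorem shows that watching such runs suffices to learn a nearly optimal strategy for a tree shaped inference graph, provided that the arcs succeed independently. This paper removes that proviso.

Let the graph be a disjunctive tree with $n$ arcs of total cost $F$, and let $\kappa=F/\epsilon\ge2$. For every joint distribution of successes, our algorithm PAD watches
$$n^{O(\sqrt{\kappa}\,\log^{3/2}\kappa)}\log(1/\delta)$$
runs, each halting at its first success. With probability $1-\delta$ it returns an ordering of the arcs whose expected cost is within $\epsilon$ of the best ordering. The number of queries is therefore polynomial in $n$ for each fixed $\kappa$, although the computation is exponential in $n$. A variant gives the same accuracy, in expectation and on average, over any sufficiently long sequence of queries fixed in advance.

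For large $\kappa$ and $n\ge\kappa^4$, a learner that chooses its experiments before seeing any outcome needs $n^{\Omega(\sqrt\kappa)}$ queries. At constant confidence our learner is of this kind, so its exponent is optimal in that class up to the logarithmic factor. For unrestricted learners we prove the weaker bound $n^{\Omega(\log\kappa)}$.

## 1 Introduction

A rule base usually offers many ways to answer a query, and the time spent depends on which are tried first. The best order depends on the queries that users will ask, so it is natural to learn it by observing the query processor at work.

Greiner [Gre92] gave two algorithms for this task. PIB tolerates dependence among the retrievals, but may settle at a local optimum. PAO, which builds on [OG90] (see also [GO96]), comes within $\epsilon$ of the global optimum. On a tree shaped graph with $n$ arcs of total cost $F$, it needs $O(n^3\kappa^2\log(n/\delta))$ queries, where $\kappa=F/\epsilon$ [Gre92, Theorems 2 and 3]. Those theorems assume that the arcs succeed independently. This is a strong assumption, since all the retrievals made for a query concern the same individuals.

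This paper obtains PAO's conclusion with **no assumption on the joint distribution**. We keep the tree shaped graphs, the strategies and the additive error of [Gre92], and every run still halts at its first success. Our algorithm PAD (for "Probably Approximately optimal under Dependence") uses $n^{O(\sqrt\kappa\log^{3/2}\kappa)}\log(1/\delta)$ queries. To our knowledge, this is the first bound for this task that is polynomial in $n$ for every fixed $\kappa$.

The bound is larger than PAO's, and some increase is unavoidable. For large $\kappa$ and $n\ge\kappa^4$, the exponent must be $\Omega(\log\kappa)$ for every learner, and $\Omega(\sqrt\kappa)$ for learners that schedule their experiments in advance. All our results concern the number of queries; we do not obtain polynomial running time.

Later work has sharpened the independent case considerably. Product distributions can be learned well enough from a nearly linear number of complete samples [GHTZ21]. When only the attempted tests are observed, the bounds of [AGNZ24] have been improved to regret $\tilde O(F\sqrt{nT})$ over $T$ queries for sequential testing [HG26, ZN26, HKS26]. All of these results use independence.

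For dependent tests attached directly to the root, the problem is min-sum set cover. The greedy order is within a factor 4 of optimal [FLT04], and this factor can be approached by learning [KKM05], even with restricted feedback [SG08]. Other work on correlated search uses complete samples [CGTTZ20], or exploration rounds that perform every test [GT22]. A processor that halts at its first success supplies neither. From its runs one can estimate the cost of every strategy by approximate inclusion–exclusion [LN90, KLS96], but that route uses $\exp(\tilde O(\sqrt n))$ queries at fixed $\kappa$.

Section 2 gives an example and the definitions. Section 3 presents PAD and proves the main theorem. Section 4 proves the lower bounds, and Section 5 discusses scope and applications.

## 2 Motivation, Example and Definitions

Suppose that customer records are divided between an eastern and a western region, and that each region's file has $N$ replicas. A lookup in any of the $2N$ files costs one unit. Two thirds of the queries concern eastern customers, and the rest concern western ones.

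Given the exact success probabilities, an optimizer that assumes independence puts all the eastern files first. Its expected cost is $1+N/3$. Trying one eastern file and then one western file costs $4/3$. The loss is nearly $F/6$, and further samples will not reduce it.

Statistics on pairs of retrievals would repair this example. In general, however, the cost of a strategy depends on the probability that each of its prefixes fails entirely. There are exponentially many possible prefixes, and a run reveals nothing beyond its first success. We will show that, for the purpose of choosing a strategy, a small family of sets can stand in for all the prefixes.

### 2.1 Definitions

We follow [Gre92, Subsection 2.1]. A **tree shaped inference graph** $G$ is a rooted tree with arc set $A$ and positive arc costs $f(e)$. Its leaf arcs are the **retrievals**, and its other arcs are rule reductions. Put $n=|A|\ge2$ and $F=\sum_e f(e)$.

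A **context** is a query together with a database. We identify it with its set $I\subseteq A$ of unblocked arcs. Let $X(I)$ be the set of retrievals whose entire path from the root, including the retrieval itself, lies in $I$. For $e\in A$ and $R\subseteq A$, define
$$\rho_e(I)=\mathbf 1[\text{all proper ancestors of $e$ lie in }I],\qquad z(R,I)=\mathbf 1[R\cap X(I)=\emptyset].$$

A **strategy** $\Theta$ is an ordering of $A$ in which each arc follows its ancestors. The processor attempts the arcs in this order, skips those below a blocked arc, and halts at the first member of $X(I)$. If $P_e(\Theta)$ is the set of arcs that precede $e$, the cost of the run is
$$c(\Theta,I)=\sum_{e\in A} f(e)\,\rho_e(I)\,z(P_e(\Theta),I)\ \in[0,F].\tag{1}$$

Except in Subsection 3.3, successive contexts are independent draws from one unknown distribution on the subsets of $A$. *Within* a context, the arcs may depend on one another in any way. Let $C[\Theta]=E\,c(\Theta,I)$, and let $\Theta_{opt}$ minimize it. A strategy is **$\epsilon$-optimal** if $C[\Theta]\le C[\Theta_{opt}]+\epsilon$. Throughout, $\kappa=F/\epsilon\ge2$.

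A **learner** knows $G$ and $f$. For each context it chooses a strategy, and it sees the outcomes of only those arcs that the run attempts. It is **oblivious** if it chooses all the strategies to be run, possibly at random, before seeing any outcome. PAO can be made oblivious by aiming at each arc on its prescribed number of contexts.

**Note 1.** If only retrievals can be blocked, orderings are as good as arbitrary decision trees, because all outcomes before the first success are known in advance. If reductions can also be blocked, a decision tree might exploit their dependence. We compete with the best ordering.

**Note 2.** The difficulty comes from halting. A processor that always attempted every reachable arc would reveal all $n2^n$ bits $\rho_e(I)z(R,I)$. By Equation 1 and a routine union bound, $\lceil2\kappa^2\ln(n2^{n+1}/\delta)\rceil$ such exhaustive runs would suffice.

**Note 3.** We use Hoeffding's inequality [Hoe63]. The mean of $M$ independent variables, each in an interval of length $\Lambda$, exceeds its expectation by more than $\beta$ with probability at most $e^{-2M\beta^2/\Lambda^2}$. The same holds for the lower tail.

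## 3 The PAD Algorithm

PAD estimates a *surrogate* cost, which discounts contexts that have answers in many partly explored regions of the graph. The discount is justified by a cheap random change to the strategy: occasionally finish a region as soon as it is entered. The discount also makes the surrogate expressible through few statistics.

Subsection 3.1 defines the surrogate, and Subsections 3.2 and 3.3 use it. The proof of the central lemma is deferred to Subsection 3.4.

### 3.1 Blocks, promotions and probes

Call a set of arcs *connected* if it forms a tree when directions are ignored. A connected set of $m\ge2$ arcs can be split into two connected sets of at most $2m/3$ arcs each.

To see this, take a centroid node. Each branch at that node has at most $\lfloor(m+1)/2\rfloor\le2m/3$ arcs. If some branch has at least $m/3$ arcs, let it be one part. Otherwise collect branches until they first total at least $m/3$ arcs. In both cases the remaining branches form the other part.

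**Definition 1 (Blocks).** *Split $A$ in this way recursively, down to single arcs. The sets obtained, including $A$, are the* blocks. *A block is* active *for a set $P\subseteq A$ and a context $I$ if it meets both $P$ and $X(I)$. We write $\mathrm{Act}(P,I)$ for the family of active blocks.*

The blocks form a binary hierarchy, and each arc lies in at most $D=1+\lfloor\log_{3/2}n\rfloor$ of them. We fix the parameters
$$\gamma=\frac1{24\kappa},\qquad \eta=\frac\gamma D,\qquad \ell=\Big\lceil\log_2\frac1\gamma\Big\rceil,\qquad W=\frac\ell\eta,$$
$$k=\Big\lceil\sqrt{12(D+1)W}\Big\rceil,\qquad d=\ell k,\qquad H=112^d.$$
Then $d=O(\ell^{3/2}D/\sqrt\gamma)$, and so
$$H=n^{O(\sqrt\kappa\,\log^{3/2}\kappa)}.\tag{2}$$

**Definition 2 (Promotion).** *Given a strategy $\Theta$, mark each block independently with probability $\eta$. Read $\Theta$ from left to right. On reading an arc, write it down unless it is already written. Then, for each marked block containing that arc, write down the block's unwritten arcs, parents first. The resulting random ordering $\Theta^*$ is a* promotion *of $\Theta$.*

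**Lemma 1 (Cost of a promotion).** *The ordering $\Theta^*$ is a strategy. For every context $I$, its cost averaged over the marks satisfies*
$$E\,c(\Theta^*,I)\le\gamma F+\sum_e f(e)\,\rho_e(I)\,z(P_e(\Theta),I)\,(1-\eta)^{|\mathrm{Act}(P_e(\Theta),I)|}.$$

**Proof.** When an arc $a$ is read, its ancestors have been written. Let $B$ be a block containing $a$. As $B$ is connected, it has a unique highest node. If an arc of $B$ has an ancestor outside $B$, that ancestor lies above this node, and so is also an ancestor of $a$. Hence writing $B$, parents first, respects the tree.

Now fix $e$, and put $P=P_e(\Theta)$. The probability that a marked block contains $e$ is at most $D\eta=\gamma$. If none does, then $e$ is written when it is read. It therefore follows all of $P$, and all of every marked block that meets $P$. In this case $e$ is attempted only if $\rho_e(I)=1$, $z(P,I)=1$ and no active block is marked. The last event has probability $(1-\eta)^{|\mathrm{Act}(P,I)|}$. Multiply by $f(e)$ and sum. □

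The next lemma places a short linear combination between the discounted failure indicator and the true one, with slack $\gamma$.

**Lemma 2 (Few sets suffice).** *From $G$ and $\gamma$ one can compute a family $\mathcal R$ of at most $8^d$ subsets of $A$, and coefficients $\alpha_R(P)$ with $\sum_{R\in\mathcal R}|\alpha_R(P)|\le14^d$, such that for all $P\subseteq A$ and all contexts $I$,*
$$z(P,I)\,(1-\eta)^{|\mathrm{Act}(P,I)|}\ \le\ \sum_{R\in\mathcal R}\alpha_R(P)\,z(R,I)\ \le\ z(P,I)+\gamma .$$

The same family $\mathcal R$ serves every $P$. Define the **surrogate cost**
$$\tilde c(\Theta,I)=\sum_e f(e)\,\rho_e(I)\sum_{R\in\mathcal R}\alpha_R(P_e(\Theta))\,z(R,I).$$
Equation 1 and the two lemmas give, for every $\Theta$ and $I$,
$$E\,c(\Theta^*,I)-\gamma F\ \le\ \tilde c(\Theta,I)\ \le\ c(\Theta,I)+\gamma F.\tag{3}$$

**Definition 3 (Probe).** *The* probe *$(e,R)$ is a strategy with three segments, each listed parents first. The first consists of the retrievals in $R$ and their ancestors. The second consists of the remaining proper ancestors of $e$. The third consists of all other arcs.*

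A probe halts with a success in its first segment exactly when $z(R,I)=0$. Otherwise it passes through the second segment, which contains no retrieval, and so determines $\rho_e(I)$. One ordinary run therefore reveals the bit $\rho_e(I)z(R,I)$.

A *random probe* chooses $e$ with probability $f(e)/F$ and, independently, $R$ uniformly from $\mathcal R$. From the observed bit we can compute, for every strategy $\Theta$,
$$Z(\Theta)=F\,|\mathcal R|\,\alpha_R(P_e(\Theta))\,\rho_e(I)\,z(R,I).$$
For each fixed $I$,
$$E\,Z(\Theta)=\tilde c(\Theta,I)\qquad\text{and}\qquad|Z(\Theta)|\le HF.\tag{4}$$

### 3.2 The PAD₁ and PAD systems

Figure 1 shows both systems. The simple system PAD₁ minimizes the estimated surrogate and promotes the result once. The full system PAD raises the confidence by timing a short list of promotions.

---

**Algorithm PAD**$(G,\epsilon,\delta)$

1. Run independent random probes on $M=\lceil2H^2\gamma^{-2}\ln(4\,n!/\delta)\rceil$ contexts.
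2. Let $\hat\Theta$ minimize the average $\bar Z(\Theta)$ of the $M$ values of $Z(\Theta)$.
 *(PAD₁ takes $\delta=1/3$, stops here, and returns one random promotion of $\hat\Theta$.)*
3. Let $s=\lceil n/\gamma^2\rceil$. Find promotions $\Theta_1,\dots,\Theta_s$ of $\hat\Theta$ such that
$$\frac1s\sum_{i=1}^s c(\Theta_i,I)\le\tilde c(\hat\Theta,I)+2\gamma F\qquad\text{for every }I\subseteq A.\tag{5}$$
4. Run each $\Theta_i$ on $\lceil\frac1{2\gamma^2}\ln(4s/\delta)\rceil$ new contexts. Return the one with the least average cost.

**Figure 1:** Code for PAD₁ and PAD

---

**Theorem 1 (Correctness of PAD).** *Let $G$ be a tree shaped inference graph with $n\ge2$ arcs of total cost $F$. Let $\kappa=F/\epsilon\ge2$ and $0<\delta\le1/2$. For every distribution of contexts, the following hold, with absolute constants in the exponents.*

*(a) PAD uses $n^{O(\sqrt\kappa\log^{3/2}\kappa)}\log(1/\delta)$ contexts. With probability at least $1-\delta$, it returns a strategy $\Theta_{pad}$ with*
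$$C[\Theta_{pad}]\le C[\Theta_{opt}]+\epsilon.$$

*(b) PAD₁ is oblivious, uses $n^{O(\sqrt\kappa\log^{3/2}\kappa)}$ contexts, and returns an $\epsilon$-optimal strategy with probability at least $2/3$.*

**Proof.** The number of contexts is at most $H^2\log(1/\delta)$ times a fixed polynomial in $n$ and $\kappa$. Equation 2 gives the stated bounds.

Let $\tilde C[\Theta]=E\,\tilde c(\Theta,I)$. There are at most $n!$ strategies. By Equation 4 and Hoeffding's inequality, with probability at least $1-\delta/2$ all of them satisfy $|\bar Z(\Theta)-\tilde C[\Theta]|\le\gamma F$. Condition on any outcome of Step 1 for which this holds. The upper bound in Equation 3 gives
$$\tilde C[\hat\Theta]\le\tilde C[\Theta_{opt}]+2\gamma F\le C[\Theta_{opt}]+3\gamma F.\tag{6}$$

For (b), the lower bound in Equation 3 shows that the nonnegative variable $C[\hat\Theta^*]-C[\Theta_{opt}]$ has mean at most $4\gamma F=\epsilon/6$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $1/6$. Step 1 fails with probability at most $1/6$, so (b) follows.

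For (a), we first check that Step 3 is possible. Draw $s$ independent promotions. For a fixed $I$, Equation 3 and Hoeffding's inequality show that Equation 5 fails with probability at most $e^{-2s\gamma^2}\le e^{-2n}$. There are $2^n$ contexts, so most lists satisfy Equation 5. A list can be checked by enumeration, without any queries.

Averaging Equation 5 over $I$ and using Equation 6, we find that some $\Theta_i$ has $C[\Theta_i]\le C[\Theta_{opt}]+5\gamma F$. With probability at least $1-\delta/2$, all $s$ averages in Step 4 are within $\gamma F$ of their expectations. The strategy returned then costs at most $C[\Theta_{opt}]+7\gamma F\le C[\Theta_{opt}]+\epsilon$. □

**Computational Efficiency:** Step 1 keeps one counter for each pair $(e,R)$. The objective in Step 2 is a sum of terms that each depend only on $e$ and $P_e(\Theta)$, so it can be minimized by dynamic programming over the subsets of $A$. Steps 2 and 3 take an expected $2^{O(n)}\,\mathrm{poly}(M)$ arithmetic operations. Exact optimization is NP-hard even for an explicitly given distribution [FLT04].

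### 3.3 Arbitrary sequences of contexts

The analysis in [Gre92] also assumes that the distribution is stationary. Equations 3 and 4 hold for each context separately, so we can drop that assumption too. The following guarantee includes the cost of the probes.

**Theorem 2.** *Let $G$ and $\kappa$ be as in Theorem 1, and let*
$$T\ge 2H^2\gamma^{-4}\ln n!\,,$$
*a threshold of size $n^{O(\sqrt\kappa\log^{3/2}\kappa)}$. There is a learner such that, for every sequence $I_1,\dots,I_T$ fixed in advance, its expected total cost is at most*
$$\min_\Theta\sum_{t=1}^T c(\Theta,I_t)+\epsilon T.$$

**Proof.** We use the exponential weights rule [CL06, Theorem 2.2]. Given loss vectors $y_1,\dots,y_T$ on $K$ options, with entries in an interval of length $\Lambda$, it chooses each distribution $q_t$ from $y_1,\dots,y_{t-1}$ and guarantees
$$\sum_t q_t\cdot y_t\le\min_i\sum_t y_t(i)+\Lambda\sqrt{(T/2)\ln K}.$$

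Take the strategies as the options. In round $t$, with probability $\gamma$, run a random probe and set $y_t=Z/\gamma$. Otherwise draw $\Theta$ from $q_t$, run a fresh promotion $\Theta^*$, and set $y_t=0$.

By Equation 4, the mean of $y_t$ given the past is $\tilde c(\cdot,I_t)$, and we may take $\Lambda=2HF/\gamma$. The last term above is then at most $\gamma FT$. By Equation 3, the expected cost of round $t$ given the past is at most $2\gamma F+q_t\cdot\tilde c(\cdot,I_t)$. Hence, for each fixed $\Theta$, the expected total cost is at most
$$\sum_t\tilde c(\Theta,I_t)+3\gamma FT\le\sum_t c(\Theta,I_t)+4\gamma FT.$$
Finally, $4\gamma F\le\epsilon$. □

### 3.4 Obtaining the family of probes

We now prove Lemma 2. Call a family of blocks *rooted* if it contains the parent block of each member other than $A$. The empty family is rooted. The family $\mathrm{Act}(P,I)$ is always rooted, and it contains a single-arc block exactly when $z(P,I)=0$.

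We need a polynomial of low degree that distinguishes small rooted families with no single-arc block from rooted families that have one. Quantum walks solve such detection problems in time proportional to the square root of size times depth [Bel13, Mon18]. We borrow from those papers the heavily weighted start state and the resistance estimate, and we apply Chebyshev polynomials to a reversible walk as in [Car85]. The argument below is self-contained. Because a walk is local, the polynomial has $2^{O(d)}$ monomials rather than $n^{O(d)}$, which matters because $d$ grows with $\log n$.

**Proof of Lemma 2.**

*The walk.* Add a state $o$ to the hierarchy, as the parent of the block $A$. For real functions on the states, put
$$\langle g,h\rangle=W g(o)h(o)+\sum_B g(B)h(B).$$
For a block $B$ with parent $B'$, define the self-adjoint matrix $L_B$ by
$$\langle g,L_Bh\rangle=\tfrac13\big(g(B)-g(B')\big)\big(h(B)-h(B')\big)+\tfrac13\mathbf 1[|B|=1]\,g(B)h(B).$$
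Introduce a variable $a_B$ for each block, and let
$$L=\sum_B a_BL_B,\qquad Q=\mathrm{Id}-L.$$

Suppose that $a$ is the indicator vector of a rooted family $\mathcal U$. Then $Q$ describes a walk on $\{o\}\cup\mathcal U$, and it fixes the other states. From a block, the walk moves to each neighbor in $\{o\}\cup\mathcal U$ with probability $1/3$. At a single-arc block it dies with probability $1/3$. From $o$, it moves to $A$ with probability $a_A/(3W)$. With the remaining probability it stays where it is.

Thus $Q$ is self-adjoint and nonnegative, with row sums at most 1. By the spectral theorem, there is a probability measure $\mu$ on $[-1,1]$ such that, for every polynomial $q$,
$$q(Q)_{oo}=\frac{\langle\mathbf 1_o,q(Q)\mathbf 1_o\rangle}W=\int q\,d\mu.$$

*The polynomial.* Let $\mathrm{Cheb}_j$ be the Chebyshev polynomial with $\mathrm{Cheb}_j(\cos\theta)=\cos j\theta$. The Fejér polynomial
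$$\phi(x)=\frac1{k^2}\sum_{i,j=0}^{k-1}\mathrm{Cheb}_{|i-j|}(x)=\frac{1-\mathrm{Cheb}_k(x)}{k^2(1-x)}$$
has degree $k-1$ and $\phi(1)=1$. On $[-1,1]$ it satisfies $0\le\phi\le1$ and $(1-x)\phi(x)\le2/k^2$. Define
$$p(a)=\big(\phi(Q)_{oo}\big)^\ell.$$
This is a polynomial of degree at most $d$ in the variables $a_B$. At the indicator of a rooted family $\mathcal U$, its value lies in $[0,1]$.

*Case 1: $\mathcal U$ has no single-arc block.* The indicator $g$ of $\{o\}\cup\mathcal U$ satisfies $Qg=g$. Therefore
$$\phi(Q)_{oo}\ge\mu(\{1\})\ge\frac{\langle g,\mathbf 1_o\rangle^2}{W\langle g,g\rangle}=\frac W{W+|\mathcal U|}\ge e^{-|\mathcal U|/W}.$$
Since $\ell/W=\eta$, we get $p(a)\ge e^{-\eta|\mathcal U|}\ge(1-\eta)^{|\mathcal U|}$.

*Case 2: $\mathcal U$ has a single-arc block $B$.* For any function $g$, the value $g(o)$ equals $g(B)$ plus at most $D$ differences along the path from $o$ to $B$. All blocks on this path belong to $\mathcal U$. The Cauchy–Schwarz inequality gives
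$$g(o)^2\le3(D+1)\langle g,Lg\rangle.$$
Take $g=\phi(Q)\mathbf 1_o$, and write $y=g(o)=\int\phi\,d\mu\ge0$. Then
$$y^2\le3(D+1)W\int(1-x)\phi(x)^2\,d\mu\le\frac{6(D+1)W}{k^2}\,y\le\frac y2.$$
So $y\le1/2$, and $p(a)\le2^{-\ell}\le\gamma$.

Together the two cases show that, when $a$ is the indicator of $\mathrm{Act}(P,I)$,
$$z(P,I)(1-\eta)^{|\mathrm{Act}(P,I)|}\le p(a)\le z(P,I)+\gamma.\tag{7}$$

*The monomials.* The matrix $L_B$ vanishes outside the rows and columns $B,B'$. Suppose that $(L_{B_1}\cdots L_{B_t})_{oo}\ne0$. Then the first of the edges $\{B_i,B_i'\}$ contains $o$, and consecutive edges share a state. Hence $\{B_1,\dots,B_t\}$ is rooted. Unions of rooted families are rooted. After reducing by $a_B^2=a_B$, we therefore have
$$p(a)=\sum_U\pi_U\prod_{B\in U}a_B,\tag{8}$$
where $U$ ranges over rooted families of at most $d$ blocks.

The hierarchy is binary, so the number of rooted families of size $j$ is at most the $j$th Catalan number, which is at most $4^j/(j+1)$. Summing over $j\le d$, Equation 8 has at most $4^d$ terms.

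*The coefficients.* Let the norm of a polynomial be the sum of the absolute values of its coefficients. Let the norm of a matrix of polynomials be the largest row sum of the norms of its entries. Both norms are submultiplicative.

The row of a single-arc block receives a contribution of norm 1 from one term $a_BL_B$. Every other row receives contributions of norm at most $2/3$ from at most three terms. So $\|L\|\le2$ and $\|Q\|\le3$. The recurrence
$$\mathrm{Cheb}_{j+1}(Q)=2Q\,\mathrm{Cheb}_j(Q)-\mathrm{Cheb}_{j-1}(Q)$$
then gives $\|\mathrm{Cheb}_j(Q)\|\le7^j$ by induction. As $\phi$ is an average of these polynomials for $j<k$, we have $\|\phi(Q)\|\le7^k$. It follows that $\sum_U|\pi_U|\le7^d$.

*The family $\mathcal R$.* The indicator of $\mathrm{Act}(P,I)$ is given by $a_B=\mathbf 1[B\cap P\ne\emptyset]\,(1-z(B,I))$. Thus
$$\prod_{B\in U}a_B=\mathbf 1[\text{every }B\in U\text{ meets }P]\ \sum_{V\subseteq U}(-1)^{|V|}\,z\Big(\bigcup_{B\in V}B,\ I\Big).$$
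Let $\mathcal R$ consist of the unions that occur here, over all rooted $U$ with $|U|\le d$. It does not depend on $P$, and it has at most $4^d2^d=8^d$ members. Substitute into Equation 8, and let $\alpha_R(P)$ be the total coefficient of $z(R,I)$. Then $\sum_R|\alpha_R(P)|\le7^d2^d=14^d$, and Equation 7 is the required inequality. □

## 4 The Number of Contexts Required

Let $G_n$ consist of $n$ retrievals of unit cost, all attached to the root, so that $F=n$.

**Theorem 3 (Lower bounds).** *Let $\kappa\ge2^{17}$, let $n\ge\kappa^4$ be a multiple of 4, and let $\epsilon=n/\kappa$. Suppose that a learner for $G_n$ uses at most $M$ contexts and, for every distribution, returns an $\epsilon$-optimal strategy with probability at least $2/3$.*

*(a) If the learner is oblivious, then $M\ge n^{\sqrt\kappa/1280-2}$.*

*(b) In every case, $M\ge n^{(\log_2\kappa)/8-2}$.*

Both proofs hide a bisection of the retrievals. Put $N=n/2$, and group the retrievals into $N$ fixed pairs. Let $\sigma$ give opposite signs to the two members of each pair, uniformly and independently over the pairs. Call the two sign classes $A_+$ and $A_-$.

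For a given strategy, let $u_t$ and $v_t$ be the fractions of $A_+$ and $A_-$ that are *not* among its first $t$ arcs. If the strategy is fixed, then $N(u_t-v_t)$ is a sum of at most $N$ independent uniform signs.

Let $g_t$ be the probability that the first $t$ arcs are all blocked. Then $C[\Theta]=\sum_{t=0}^{n-1}g_t$. All the contexts below are nonempty, and a run reveals only the position of the first success. So the observations from one run under two distributions have total variation distance at most
$$\sum_{t=1}^{n-1}|g_t-g_t'|.\tag{9}$$

The parameters below are unrelated to those of Section 3.

### 4.1 Oblivious learners

We construct two distributions that require different strategies but look alike to a strategy chosen without knowledge of $\sigma$. Matching moments on the perfect squares is a device familiar from the dual polynomial for OR [Špa08].

**Proof of Theorem 3(a).** Put
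$$k=\lfloor\sqrt\kappa/320\rfloor\ge1,\qquad b=3200,\qquad m=bk^2,\qquad w=40/m.$$
Then $m\le\kappa/32\le N$ and $\epsilon\le N/(16m)$.

For $|j|\le k$, let $\beta_j=\binom{2k}{k+j}\big/\binom{2k}k\le1$. A finite difference of order $2k$ annihilates polynomials of smaller degree, so
$$\sum_{j=-k}^k(-1)^j\beta_j\,q(j^2)=0\qquad\text{whenever }\deg q<k.\tag{10}$$
In particular, $w\sum_{j\text{ even}}\beta_j$ and $w\sum_{j\text{ odd}}\beta_j$ have a common value $\lambda\le w(k+1)\le1/2$.

A context of *type $j$* consists of $bj^2$ uniform draws from $A_+$ and $m-bj^2$ uniform draws from $A_-$, all independent and with replacement. The *even distribution* produces type $j$ with probability $w\beta_j$ for each even $j$. The *odd distribution* does so for each odd $j$. With the remaining probability $1-\lambda$, both produce a single uniform member of $A_+$. Thus
$$g_t=(1-\lambda)u_t+w\sum_j\beta_j\,u_t^{bj^2}v_t^{m-bj^2},$$
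where $j$ has the appropriate parity.

*No strategy is $\epsilon$-optimal for both.* Let $xN$ be the number of members of $A_-$ among the first $N/2$ arcs of $\Theta$. Always $u_t\ge\max(0,1-t/N)$. For $N/2\le t\le N$ we have $u_t\ge1-t/N+x$, and for $t\le N/2$ we have $v_t^m\ge1-mx$. With $C_0=(1-\lambda)(N+1)/2$, it follows that
$$C_{odd}[\Theta]\ge C_0+\frac{xN}4,\qquad C_{even}[\Theta]\ge C_0+\frac{w(1-mx)N}2.\tag{11}$$
The second inequality uses the term $j=0$.

If a context has $a$ draws from $A_+$, where $1\le a\le m$, then a scan of $A_+$ has expected cost
$$\sum_{t<N}(1-t/N)^a\le1+\frac N{a+1}\le\frac{2N}a.$$
Under the odd distribution, scanning $A_+$ first therefore costs at most
$$C_0+\frac{2Nw}b\sum_{j\text{ odd}}\frac1{j^2}\le C_0+\frac{5Nw}b=C_0+\frac N{16m}.$$
By Equation 11, a strategy with $x>1/(2m)$ is not $\epsilon$-optimal for the odd distribution.

Under the even distribution, first try $\lceil3N/m\rceil\le4N/m$ members of $A_-$, then $A_+$, and then the rest. A context of type 0 survives the first segment with probability at most $e^{-3}$. This strategy costs at most
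$$\frac{4N}m+C_0+2Nwe^{-3}+\frac{2Nw}b\sum_{j\ne0\text{ even}}\frac1{j^2}<C_0+\frac{9N}m.$$
By Equation 11, a strategy with $x\le1/(2m)$ costs at least $C_0+10N/m$. It is therefore not $\epsilon$-optimal for the even distribution.

Consequently, for every $\sigma$, the learner's output satisfies $x>1/(2m)$ with probability at least $2/3$ under the even distribution, and at most $1/3$ under the odd one.

*The observations are close.* Fix a strategy and $t<n$, and abbreviate $u=u_t$ and $v=v_t$. Suppose that $u\le v$, so that $v>0$, and put $y=(v-u)/v$. Then
$$g_t^{even}-g_t^{odd}=w\,v^m\sum_j(-1)^j\beta_j(1-y)^{bj^2}.$$
The coefficient of $y^i$ in $(1-y)^{bj^2}$ is a polynomial of degree $i$ in $j^2$. By Equation 10, the terms with $i<k$ cancel. Each Taylor remainder has absolute value at most $(my)^k/k!$. Since $2\lambda\le1$ and $m\ge k$,
$$|g_t^{even}-g_t^{odd}|\le\frac{(m|u-v|)^k}{k!}.$$
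If $u>v$, the same argument applies with the exponents $m-bj^2$.

Let $Y=\sqrt N(u-v)$. Over the choice of $\sigma$,
$$E|Y|^k/k!\le E\,e^{|Y|}\le2e^{1/2}<4.$$
Also $m/\sqrt N\le1/(22n^{1/4})$. So the expectation of the distance in Equation 9 is at most
$$4n\,(m/\sqrt N)^k\le\tfrac15\,n^{1-k/4}.$$

Fix the learner's random choices. As the learner is oblivious, this fixes all $M$ strategies, and the distance between the two full records of observations is at most the sum of the $M$ individual distances. Averaging over $\sigma$ and the random choices gives $\frac13\le\frac15Mn^{1-k/4}$. Hence $M\ge n^{k/4-1}\ge n^{\sqrt\kappa/1280-2}$. □

### 4.2 Arbitrary learners

The preceding proof does not cover a learner that first discovers $\sigma$ and then experiments accordingly. To hide $\sigma$ itself, we use the standard planted parity distribution; *cf.* [FPV18].

**Proof of Theorem 3(b).** Put $k=\lfloor\log_4\kappa\rfloor-1$ and $\tau=n^{-1/4}\le1/16$. Then $\epsilon\le n4^{-k}/4$.

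A context is the set of entries of a tuple $(x_1,\dots,x_k)\in A^k$. The *null* distribution chooses the tuple uniformly. The *planted* distribution gives it probability $n^{-k}(1-\prod_i\sigma(x_i))$. With $\theta_t=(u_t-v_t)/2$,
$$g_t^{null}=(1-t/n)^k,\qquad g_t^{planted}=(1-t/n)^k-\theta_t^k.$$

Call a strategy *balanced* if $|\theta_t|\le\tau$ for all $t$. A balanced strategy has $\sum_t\theta_t^k\le n16^{-k}\le n4^{-k}/4$. A strategy that scans $A_-$ first has $\theta_t\ge0$ for all $t$, and
$$\sum_t\theta_t^k\ge\sum_{t=1}^N(t/n)^k>\frac{n\,2^{-k-1}}{k+1}\ge\frac{n4^{-k}}2.$$
So no balanced strategy is $\epsilon$-optimal for the planted distribution.

By Hoeffding's inequality, a fixed strategy is unbalanced with probability at most $2ne^{-\sqrt n}$ over $\sigma$. This is at most $n\tau^k$, because $k\le n^{1/4}$ and $\ln n\le4n^{1/4}/e$. Under the null distribution, the strategies that the learner runs and returns are independent of $\sigma$. All of them are therefore balanced, except with probability at most $(M+1)n\tau^k$.

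Couple this execution with one under the planted distribution, using the same internal random choices. While the two agree and the current strategy is balanced, Equation 9 lets us make the next observations agree except with probability $n\tau^k$. So under the planted distribution, the output is balanced except with probability $(2M+1)n\tau^k$.

The learner's guarantee forces $(2M+1)n^{1-k/4}\ge2/3$. Put $r=(\log_2\kappa)/8-2>0$. Since $k/4-1\ge r+\frac12$, we obtain $M\ge\frac13n^{r+1/2}-1\ge n^r$. □

## 5 Conclusions

### 5.1 General comments about PAD

Every strategy that PAD runs is complete: it finds an answer whenever one exists, and does no work after finding it. The guarantees require a disjunctive, tree shaped graph, and they measure additive error against the best ordering.

The constants are large and the optimization takes exponential time, so PAD establishes what can be learned and is not a practical optimizer. When the arcs are known to be independent, PAO and its successors need far fewer queries.

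### 5.2 Database applications

The satisficing tasks listed in [Gre92, Subsection 5.2] include ground queries, negation as failure and scans of segmented files. Dependence is common in these tasks. Disjoint segments cannot both hold a record, replicas succeed together, and one predicate may imply another. When such a task has a disjunctive tree as its inference graph, Theorem 1 applies without any model of these relationships. Theorem 2 also allows the workload to change over time.

### 5.3 Contributions

We have shown that PAO's guarantee of approximate global optimality can be attained on tree shaped inference graphs under arbitrary dependence. For each fixed $F/\epsilon$, polynomially many runs suffice, each halting at its first success.

For oblivious learners at confidence $2/3$, with $F/\epsilon$ large and $n\ge(F/\epsilon)^4$, Theorems 1(b) and 3(a) determine the exponent of $n$ to be $\sqrt{F/\epsilon}$, up to a factor $O(\log^{3/2}(F/\epsilon))$. For unrestricted learners, the exponent lies between $\Omega(\log(F/\epsilon))$ and the same upper bound. Closing that gap remains open.

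## References

[AGNZ24] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427. Preliminary version in *FOCS*, 2024.

[Bel13] A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.

[Car85] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

[CGTTZ20] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, 2020.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[FLT04] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40, 2004.

[FPV18] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47, 2018.

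[GHTZ21] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*, 2021.

[GO96] R. Greiner and P. Orponen. Probably approximately optimal satisficing strategies. *Artificial Intelligence*, 82, 1996.

[Gre92] R. Greiner. Learning efficient query processing strategies. In *PODS*, 1992.

[GT22] E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. In *ICML*, 2022.

[HG26] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[HKS26] T. Harada, Y. Kawase, and H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

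[KKM05] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *STOC*, 2005.

[KLS96] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

[LN90] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[Mon18] A. Montanaro. Quantum-walk speedup of backtracking algorithms. *Theory of Computing*, 14, 2018.

[OG90] P. Orponen and R. Greiner. On the sample complexity of finding good search strategies. In *COLT*, 1990.

[SG08] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[ZN26] Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
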